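# Two-Layer Networks Remember the Whole Loss: Limits of Logit Adjustment under Overparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kini, Paraskevas, Oymak and Thrampoulidis proved that a linear classifier trained indefinitely with their vector-scaling (VS) loss retains one number from the loss: the ratio of its multiplicative logit adjustments. They left learned features open. We show that one hidden layer rules out any such reduction. For two-layer leaky-ReLU networks with small Gaussian initialization, terminal test error depends on the entire loss on nonnegative margins, up to two trivial rescalings. Take any convex, Lipschitz, smooth target loss with exponential tails, and any family of such losses that does not approximate it. We construct isotropic Gaussian mixtures on which the target has vanishing test error, while every member of the family fits the training set and misclassifies almost all of one class. Hence the VS-loss can succeed where all purely additive and all purely multiplicative adjustments fail. An arbitrarily small multiplicative adjustment in favor of the minority can raise its error from 0 to 1. A single unadjusted loss can beat every VS-loss. The results hold for all large times when the output weights are frozen, and until a time exponential in the sample size when both layers are trained.

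## 1 Introduction

### 1.1 Motivation and contributions

A common response to class imbalance is to alter the training loss. Large models are trained long after they fit the data, in the *terminal phase of training* (TPT), so it matters which alterations last that long.

Kini et al. [KPOT21] answered this for linear models. Their VS-loss gives each class a weight $\omega_y$, an additive adjustment $\iota_y$ and a multiplicative adjustment $\Delta_y$. By their Theorem 1, the limiting classifier is a cost-sensitive SVM that depends only on $\delta=\Delta_-/\Delta_+$. Their Observation 1 points to a second number, the ratio $\rho$ of the two slopes at zero, which governs the first steps of training.

In that theory, adding $\iota_y$ to $\Delta_y$ changes the speed of training and leaves the limit unchanged. Yet the combination gives the best accuracy in their CIFAR experiments, where features are learned. One might hope that a few numbers, such as $\rho$ and $\delta$, still summarize the loss. *How much of the loss does a network retain in the TPT? Can the VS-loss beat both of its special cases there? Is it rich enough to make further adjustments unnecessary?*

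One construction answers all three questions.

- **The whole loss matters.** Every admissible loss can be separated from every family that does not approximate it, with worst-class error 0 against 1 (Theorem 1). This includes losses that agree near zero and in the tail. It holds for every leaky slope in $(0,1)$, so arbitrarily close to the linear model.
- **The VS-loss cannot be reduced.** All four of its essential hyperparameters affect the terminal error. A combined adjustment can succeed where every additive and every multiplicative one fails, even with arbitrary class weights.
- **The VS-loss is not sufficient.** On some mixtures a fixed loss that treats both classes alike beats every VS-loss. Any family that is not dense among admissible losses can be beaten in the same way.

### 1.2 Connections to related literature

**Fixed features.** For linear models the limit is decided by the tail of the loss [RZH03, SHN+18, KPOT21]. Weights persist under polynomial tails [WCHH22]. Gaussian-mixture analyses of adjusted losses [BWT22, LM24, MC25] also use fixed features. All our losses have exponential tails.

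**Vanishing effect of weights.** Byrd and Lipton [BL19] observed that class weights lose their effect during long training. Theory supports this for linear models, wide networks in the kernel regime, and unconstrained features [XYR21, ZDKR23, ZT26]. For homogeneous networks, limit directions are KKT points of a margin problem that involves only the multiplicative adjustments [LL20, LJIY22]. Those theorems do not say which KKT point is selected.

**Early alignment.** Small initialization clusters neurons [MBG18], sometimes with permanent harm [BF24]. The closest work is by Lyu et al. [LLWA21], who add three points to a dataset to trap a leaky-ReLU network, trained with the logistic loss, at a suboptimal linear classifier. We borrow their geometry of two nearly opposite points and a third that steers the neurons. We turn this trap into a measurement: whether it closes is decided by an explicit integral of the loss over a range of margins. We know of no published result that separates losses with equal initial slopes and equal tails in the TPT, or that separates the VS-loss from both of its special cases there.

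## 2 Problem setup

**Data.** We observe $n$ i.i.d. pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$. The minority class is $+1$, with prior $\pi\in(0,1/2]$.

**Metrics.** The class-conditional errors of $f$ are $\mathcal R_\pm=\mathbb P\{\operatorname{sign}f(x)\ne y\mid y=\pm1\}$. The balanced error is their average.

### 2.1 Algorithms

**Losses.** A loss is a pair $\ell=(\ell_+,\ell_-)$, and training minimizes $\mathcal L=\sum_i\ell_{y_i}(q_i)$, where $q_i=y_if(x_i)$. We call $\ell$ *admissible* if each $\ell_y$ is convex, $C^1$ and tends to $0$ at $+\infty$, the slope $r_y=-\ell_y'$ is positive and bounded, and
$$\Delta_y:=\lim_{q\to\infty}\frac{-\log r_y(q)}q\in(0,\infty).$$
Put $\delta=\Delta_-/\Delta_+$ and $\rho=r_+(0)/r_-(0)$.

The binary **VS-loss** $\ell_y(q)=\omega_y\log(1+e^{\iota_y-\Delta_yq})$ is admissible. Its special cases are the **logit-adjusted (LA) loss**, with $\Delta_\pm=1$, and the **class-dependent temperature (CDT) loss**, with $\iota_\pm=0$. We allow arbitrary weights $\omega_\pm$ in both.

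**Network.** For $\lambda\in(0,1)$ let $\phi(z)=\max(z,\lambda z)$ and
$$f(x)=\frac1m\sum_{j=1}^m a_j\,\phi(w_j\cdot x).$$
The width $m$ is even, tends to infinity, and is at most polynomial in $n$. Half of the $a_j(0)$ equal $1$ and half equal $-1$. The $w_j(0)$ are independent $\mathcal N(0,\alpha^2I_d)$, with any $0<\alpha\le n^{-12}$.

**Training.** With $r_i=r_{y_i}(q_i)$ and $\chi_{ji}\in\partial\phi(w_j\cdot x_i)$, gradient flow reads
$$\dot w_j=n^{-12}a_j\sum_ir_i\chi_{ji}y_ix_i .$$
The output weights are either *frozen* or *trained* by $\dot a_j=n^{-12}\sum_ir_iy_i\phi(w_j\cdot x_i)$. The prefactor only fixes the unit of time. Our results hold for every absolutely continuous solution.

**Terminal phase.** Let $\mathbb T_n=[n^{\log n},\infty)$ for frozen outputs and $\mathbb T_n=[n^{\log n},e^n]$ for trained outputs. We write "$\mathcal R_y\to z$ in the TPT" if $\sup_{t\in\mathbb T_n}|\mathcal R_y(t)-z|\to0$ in probability as $n\to\infty$.

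## 3 What a network retains of its loss

### 3.1 Every loss is irreplaceable

Multiplying a loss by a constant rescales time. With frozen outputs, rescaling its argument amounts to rescaling time and the initialization. We remove both symmetries by defining the *profile* of $\ell$:
$$g_y(u)=\frac{r_{-y}(u/\Delta_y)}{r_y(0)},\qquad u\ge0,\quad y=\pm1.$$
The exponential decay rate of $g_+$ is $\delta$. It follows that two losses have the same profile exactly when $\tilde\ell_y(q)=a\,\ell_y(bq)$ on $[0,\infty)$ for both $y$ and some $a,b>0$.

A family $\mathcal F$ *approximates* $\ell^\star$ if it contains a sequence whose profiles converge pointwise on $(0,\infty)$ to the profile $g^\star$ of $\ell^\star$.

**Theorem 1 (Separation of losses).** *Fix $\lambda\in(0,1)$ and $\pi\in(0,1/2]$. Let $\ell^\star$ be admissible, and let $\mathcal F$ be any family of admissible losses that does not approximate it. There are distributions $\mathcal D_n$ in dimension $d=n^{10}$ with minority prior $\pi$, each a mixture of a bounded number of Gaussians with identity covariance, such that:*

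*(a) Every admissible loss has zero training error throughout $\mathbb T_n$, with probability tending to one.*

*(b) Training with $\ell^\star$ gives $\mathcal R_+\to0$ and $\mathcal R_-\to0$ in the TPT.*

*(c) Training with any $\ell\in\mathcal F$ gives $\mathcal R_y\to1$ in the TPT for some class $y$.*

*If no sequence in $\mathcal F$ has $g_+\to g_+^\star$ pointwise on $(0,\infty)$, then (c) can be arranged with $y=+1$ for all $\ell\in\mathcal F$.*

The distributions do not depend on $m$ or $\alpha$, and $\mathcal F$ need not be compact. Taking $\mathcal F$ to be a single loss separates any two losses with different profiles, for instance two that coincide outside the interval $[1,2]$.

### 3.2 Consequences for the VS-loss

**Corollary 1.** *Theorem 1 applies in each case below, for every $\eta>0$.*

1. ***Both adjustments are needed.*** *$\ell^\star$ is any VS-loss with $\delta\ne1$ and $(\iota_+,\iota_-)\ne(0,0)$, and $\mathcal F$ consists of all LA and all CDT losses.*
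2. ***A larger margin can lose the minority.*** *$\ell^\star$ is plain cross-entropy, and $\mathcal F$ consists of all VS-losses with $\delta\ge1+\eta$. Here the failing class is the minority.*
3. ***No hyperparameter is redundant.*** *$\ell^\star$ is any VS-loss, and $\mathcal F$ consists of all VS-losses whose vector $(\omega_+/\omega_-,\delta,\iota_+,\iota_-)$ is at distance at least $\eta$ from that of $\ell^\star$.*
4. ***The VS family can be beaten.*** *$\ell_\pm^\star(q)=\log(1+e^{-q})-(1+e^q)^{-1}$, and $\mathcal F$ consists of all VS-losses.*

Case 2 reverses the prescription of the linear theory, in which $\delta>1$ favors the minority. The loss in case 4 is the Poly-1 loss of [LTL+22] with coefficient $-1$.

## 4 The construction

Set
$$\varepsilon=n^{-1/20},\qquad L=\log(1/\varepsilon),\qquad M=n^6,\qquad\kappa=(1+\lambda^2)/2 .$$
A component with label $y$ and *signed mean* $\bar p$ generates $x\sim\mathcal N(yM\bar p,I_d)$.

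**Test gadgets.** A test gadget has a type $y$, fixed parameters $\nu,\theta>0$, and two coordinate axes $\mathbf e,\mathbf e'$ of its own. With $K=\frac{4\kappa L}{\lambda(1-\lambda)\theta\varepsilon}$, its five components are as follows.

| Component | Label | Signed mean | Probability |
|---|---|---|---|
| driver | $-y$ | $\mathbf e$ | $\varepsilon$ |
| two short arms | $y$ | $\varepsilon\mathbf e\pm\mathbf e'$ | $\lambda\nu\varepsilon^2/(1-\lambda)$ each |
| two long arms | $y$ | $K(\varepsilon\mathbf e\pm\mathbf e')$ | $\lambda\nu\varepsilon^2/(1-\lambda)$ each |

The gadget compares $\theta$ with
$$\Gamma_y(\nu)=\int_0^\infty\Big(1-\frac{\nu}{g_y(u)}\Big)_+du .$$

**Reference gadgets.** A reference gadget of type $y$ has its own axis $\mathbf e$ and a single arm, with label $y$, signed mean $\varepsilon\mathbf e$ and probability $\varepsilon$.

**Bulk.** A mixture contains finitely many gadgets. The remaining mass of class $y$ is one component with signed mean $n^{-4}\mu_y$, where $\mu_y$ is a fixed linear combination of the axes $\mathbf e$.

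Write $v_j=Ma_j(0)w_j$ and $h=\log(1+t)$, and let $\operatorname{avg}$ denote the average over neurons. For a gadget of type $y$, call neuron $j$ *convex* if $a_j(0)=y$ and *concave* otherwise. Put $\chi_j=1$ in the first case and $\chi_j=\lambda$ in the second. The gadget's *readout* is
$$z_j(t)=\frac{\kappa\Delta_y\varepsilon}{\chi_j\,h}\;v_j\cdot\mathbf e .$$

**Theorem 2 (A gadget stores one bit of the loss).** *Fix such a mixture and an admissible loss. With probability tending to one, the following hold uniformly over $j$ and $t\in\mathbb T_n$. The training error is zero, $\operatorname{avg}\|v_j\|=O(n^{3/2}h)$, and:*

*(a) a test gadget with $\Gamma_y(\nu)<\theta$ has $z_j=o(1)$;*

*(b) a test gadget with $\Gamma_y(\nu)>\theta$ has $z_j=1+o(1)$;*

*(c) every test gadget has $-o(1)\le z_j\le6/\lambda^3$;*

*(d) a reference gadget has $z_j=1+o(1)$.*

The mechanism is a race. The long arms first split the convex neurons along $\pm\mathbf e'$, to a distance that does not depend on $\alpha$. The driver then pushes all neurons along $\mathbf e$, toward the thin wedge where they are active on both arms. Meanwhile the short arms push them apart at constant speed. The driver slows down as its margin grows, at a rate set by the loss, and its largest lead is $\Gamma_y(\nu)$.

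If this lead exceeds the head start $\theta$, every neuron enters the wedge and stays there. The network must then fit the arms through their weak coordinate $\varepsilon\mathbf e$, which makes the weight on $\mathbf e$ of order $h/\varepsilon$. Bulk training points are memorized through their noise, as in [SRKL20]. Fresh bulk points are classified by the readouts.

## 5 Concluding remarks

With fixed features, one number summarizes a VS-loss in the TPT. With one leaky hidden layer, only the full profile can serve as a summary across all Gaussian mixtures. A theory that ranks loss adjustments for networks must therefore restrict the data further.

Our mixtures are worst-case examples, although they lie within total variation $O(n^{-1/20})$ of a two-component isotropic mixture. The exponents are not optimized, and each loss is held fixed as $n$ grows. We do not treat the plain ReLU, differences between losses on negative margins, or trained outputs beyond time $e^n$.

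## References

- [BF24] E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791.
- [BGMS18] A. Brutzkus, A. Globerson, E. Malach, S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR 2018.
- [BL19] J. Byrd, Z. Lipton. What is the effect of importance weighting in deep learning? ICML 2019.
- [BWT22] T. Behnia, K. Wang, C. Thrampoulidis. On how to avoid exacerbating spurious correlations when models are overparameterized. ISIT 2022.
- [JT18] Z. Ji, M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300.
- [KPOT21] G. R. Kini, O. Paraskevas, S. Oymak, C. Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. NeurIPS 2021.
- [LJIY22] Y. Lu, W. Ji, Z. Izzo, L. Ying. Importance tempering: Group robustness for overparameterized models. arXiv:2209.08745.
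- [LL20] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR 2020.
- [LLWA21] K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. NeurIPS 2021.
- [LM24] K.-W. Lai, V. Muthukumar. Sharp analysis of out-of-distribution error for "importance-weighted" estimators in the overparameterized regime. arXiv:2405.06546.
- [LTL+22] Z. Leng et al. PolyLoss: A polynomial expansion perspective of classification loss functions. ICLR 2022.
- [MBG18] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.
- [MC25] E. Mor, Y. Carmon. An analytical model for overparameterized learning under class imbalance. TMLR 2025.
- [RZH03] S. Rosset, J. Zhu, T. Hastie. Margin maximizing loss functions. NIPS 2003.
- [SHN+18] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR 2018.
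- [SRKL20] S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML 2020.
- [WCHH22] K. A. Wang, N. Chatterji, S. Haque, T. Hashimoto. Is importance weighting incompatible with interpolating classifiers? ICLR 2022.
- [XYR21] D. Xu, Y. Ye, C. Ruan. Understanding the role of importance weighting for deep learning. ICLR 2021.
- [ZDKR23] R. Zhai, C. Dan, Z. Kolter, P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. ICLR 2023.
- [ZT26] Y. Zhao, C. Thrampoulidis. Why loss re-weighting works if you stop early: Training dynamics of unconstrained features. arXiv:2601.12011.

## Organization of the supplementary material

1. Section A derives Theorem 1 and Corollary 1 from Theorem 2.
2. Section B reduces each gadget to a planar system.
3. Section C analyzes that system and proves Theorem 2.

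## A From gadgets to separations

### A.1 Finitely many tests suffice

**Lemma 1.** *Fix $y$. If a sequence of admissible losses satisfies $\Gamma_y^{(k)}(\nu)\to\Gamma_y^\star(\nu)$ for all rational $\nu>0$, then $g_y^{(k)}\to g_y^\star$ pointwise on $(0,\infty)$.*

*Proof.* We drop the index $y$. Profiles are positive, continuous and nonincreasing, and they tend to $0$. For $\nu<\nu'$, comparing integrands gives
$$|\{g\ge\nu'\}|\le\frac{\nu'\Gamma(\nu)-\nu\Gamma(\nu')}{\nu'-\nu}\le|\{g>\nu\}|,$$
where $|\cdot|$ is Lebesgue measure. Take $u>0$ and rational $\nu<\nu'$.

If $g^\star(u)>\nu'$, the middle term exceeds $u$ for $\ell^\star$. It then does so for large $k$, so $g^{(k)}(u)>\nu$. If $g^\star(u)<\nu$, the middle term is eventually below $u$, so $g^{(k)}(u)<\nu'$. ∎

### A.2 Proof of Theorem 1

Enumerate the positive rationals as $\nu_1,\nu_2,\dots$. There is an $N$ such that every $\ell\in\mathcal F$ satisfies
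$$|\Gamma_y(\nu_k)-\Gamma^\star_y(\nu_k)|>1/N\quad\text{for some }y\text{ and some }k\le N.\tag{1}$$
Otherwise Lemma 1 would show that $\mathcal F$ approximates $\ell^\star$. Under the theorem's last hypothesis, the same argument gives (1) with $y=+1$.

Fix an integer $H\ge2+6N/\lambda^3$. For each $y$, include one reference gadget, with axis $\mathbf e_0$. For each $k\le N$, also include these test gadgets of type $y$ with $\nu=\nu_k$:

- $H$ *upper* tests, with distinct thresholds in $(\Gamma_y^\star(\nu_k),\Gamma_y^\star(\nu_k)+1/N)$;
- if $\Gamma_y^\star(\nu_k)>1/N$, also $H$ *lower* tests, with distinct thresholds in $(\Gamma_y^\star(\nu_k)-1/N,\Gamma_y^\star(\nu_k))$.

Summing over gadgets of type $y$, set
$$\mu_y=\mathbf e_0-\sum_{\rm upper}\mathbf e-\sum_{\rm lower}(\mathbf e_0-\mathbf e).$$
Let $\bar z_j$ be the same linear combination of their readouts.

Under $\ell^\star$, Theorem 2 gives $\bar z_j=1+o(1)$ for both classes.

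Under $\ell\in\mathcal F$, take $y$ from (1). Then $H$ tests contribute $-1+o(1)$ each. At most $N$ tests have $\Gamma_y(\nu)=\theta$, and each contributes at most $6/\lambda^3$. Every other test contributes at most $o(1)$. Hence $\bar z_j\le-1+o(1)$.

For a fresh bulk point of class $y$, we have $yx/M=n^{-4}\mu_y+\zeta$ with $\zeta\sim\mathcal N(0,M^{-2}I)$, so
$$v_j\cdot\frac{yx}M=\frac{\chi_jh}{\kappa\Delta_y\varepsilon n^4}\,\bar z_j+v_j\cdot\zeta .$$
By (3) and Lemma 2 below, $yf(x)$ is an average of functions of these numbers that vanish at $0$ and have slopes in $[\lambda/2,2]$. Also $\mathbb E_\zeta\operatorname{avg}|v_j\cdot\zeta|=O(n^{-9/2}h)$. By Markov's inequality, $yf(x)$ has the common sign of the $\bar z_j$ with probability $1-o(1)$. The bulk is a $1-O(\varepsilon)$ fraction of each class, which proves (b) and (c). Part (a) is contained in Theorem 2. ∎

### A.3 Proof of Corollary 1

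Let $\sigma$ be the sigmoid. For a VS-loss,
$$1/g_+(u)=\rho\,[\sigma(\iota_-)+\sigma(-\iota_-)e^{\delta u}],\qquad1/g_-(u)=\rho^{-1}[\sigma(\iota_+)+\sigma(-\iota_+)e^{u/\delta}].$$
For $F(u)=a+be^{ku}$ with $b,k>0$, put $d_i=F(i+1)-F(i)$. Then $e^k=d_2/d_1$, so $(a,b,k)$ depends continuously on $F(1),F(2),F(3)$. Thus convergence of VS profiles to a VS profile forces convergence of $\rho,\delta,\iota_\pm$, and hence of $\omega_+/\omega_-$. Convergence of $g_+$ alone forces that of $\delta$. This gives cases 1–3.

The identity $d_2^2=d_1d_3$ passes to pointwise limits. The loss in case 4 has $r_y(q)=\sigma(-q)^2$, so it is admissible and $1/g_y(u)=(1+2e^{u/2}+e^u)/4$. For this function, strict Cauchy–Schwarz gives $d_2^2<d_1d_3$. ∎

## B Reduction to a planar system

### B.1 Preliminaries

The positive constants $C,c$ depend only on $\lambda$, the loss and the fixed parameters of the mixture. We take $n$ large. All $o(\cdot)$ terms are uniform in neurons and times. With trained outputs we consider only $t\le e^n$. Admissibility gives
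$$r_y(q)\le Ce^{-cq},\qquad r_y(q)\ge ce^{-Cq}\ \ (q\ge0),\qquad r_y(q)(q-q')\le\ell_y(q')-\ell_y(q).\tag{2}$$
We also use a *comparison principle*: an absolutely continuous $F$ that starts nonpositive, and has $\dot F\le0$ almost everywhere on $\{F>0\}$, stays nonpositive.

Write $p_i=y_ix_i/M=\bar p_i+\zeta_i$, where $\bar p_i$ is the signed mean. Put $b_j=a_j(0)a_j$ and $\beta=M\alpha\le n^{-6}$. Let $\psi_{ji}(z)=\max(z,\lambda z)$ if $a_j(0)=y_i$, and $\min(z,\lambda z)$ otherwise. Then
$$q_i=\operatorname{avg}\,b_j\psi_{ji}(v_j\cdot p_i),\qquad\dot v_j=b_j\sum_ir_i\chi_{ji}p_i,\tag{3}$$
and $\chi_{ji}\in[\lambda,1]$ is a slope of $\psi_{ji}$ at the *pre-activation* $v_j\cdot p_i$. When the pre-activation is positive, this slope is $\chi_j$ on an arm and $\lambda/\chi_j$ on a driver. Set
$$T_i=\int_0^tr_i,\qquad T_{ji}=\int_0^t\chi_{ji}r_i\in[\lambda T_i,T_i].$$

For a test gadget, let $J_\pm$ be the set of convex neurons with $\pm v_j(0)\cdot\mathbf e'\ge\varepsilon|v_j(0)\cdot\mathbf e|+\varepsilon\beta$. By Chebyshev's inequality and Gaussian tail bounds, the following hold with probability tending to one.

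- **(G1)** Each gadget component has a sample count within a factor $1\pm\varepsilon^5$ of its mean.
- **(G2)** $n^2\|\zeta_i\|^2\in[\frac34,\frac54]$ and $|\zeta_i\cdot\zeta_k|\le n^{-6}$ for $i\ne k$. Each gadget coordinate of $\zeta_i$ has size at most $n^{-11/2}$.
- **(G3)** $\|v_j(0)\|\le1$ and $|v_j(0)\cdot\zeta_i|\le\beta n^{-1/2}$. Each gadget coordinate of $v_j(0)$ has size at most $\beta/\varepsilon$.
- **(G4)** $|J_\pm|/m=\frac14+O(\varepsilon+m^{-1/4})$ for every test gadget.

We work on this event, and the rest of the argument is deterministic. Note that $\|p_i\|\le\varepsilon^{-2}$ and $|\bar p_k\cdot\zeta_i|\le n^{-5}$.

### B.2 Global bounds

The next proof uses the standard comparison with a linear separator [BGMS18, JT18].

**Lemma 2.** *We have*
$$\mathcal L\le\frac{Cn^3\log^2(2+t)}t,\quad\operatorname{avg}\|v_j\|\le Cn^{3/2}\log(2+t),\quad\sum_iT_i\le Cn^3h,\quad|b_j-1|\le n^{-2}.$$

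*Proof.* Either $b_j=1$, or $a_j^2-\|w_j\|^2$ is conserved. In both cases $\frac12\le b_j\le1+\|v_j\|/M$. Let
$$v^\circ=\frac2\varepsilon\sum_{\rm gadgets}\mathbf e+2n^2\sum_{i\in\rm bulk}\zeta_i .$$
By (G2), $v^\circ\cdot p_i\ge1$ for all $i$, and $\|v^\circ\|^2\le Cn^3$. For $R>0$, (2) and (3) give
$$\frac{d}{dt}\,\tfrac12\operatorname{avg}\|v_j-Rv^\circ\|^2\le\sum_ir_i(q_i-\lambda R/2)\le\sum_i\ell_{y_i}(\lambda R/2)-\mathcal L .$$
Fix $t$, take $R=C\log(2+t)$, and integrate over $[0,t]$. This bounds both $\operatorname{avg}\|v_j\|^2$ and $\int_0^t\mathcal L$ by $Cn^3\log^2(2+t)$.

The derivative of a pre-activation vanishes almost everywhere on its zero set. So the chain rule holds with the slopes $\chi_{ji}$, and $\mathcal L$ is nonincreasing. The first two claims follow.

The third follows from $\frac\lambda2\sum_iT_i\le\operatorname{avg}(v_j-v_j(0))\cdot v^\circ$ for $t\ge1$, and from $T_i\le Ct$ for $t\le1$.

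For trained outputs, $\frac d{dt}\log(1+\|v_j\|/M)\le\varepsilon^{-2}M^{-1}\sum_ir_i$ and $h\le2n$. Hence $\|w_j\|=\|v_j\|/M\le1/n$, and conservation gives the last claim. ∎

This proves the assertions of Theorem 2 about the training error and the norms.

### B.3 Planar variables

Fix a gadget of type $y$ and write $\Delta=\Delta_y$. Let $I_0$ index its driver points, and $I_\pm$ its arm points on the side $\pm\mathbf e'$. Let $k_i=K$ on long arms and $k_i=1$ otherwise. Define
$$S_0=\sum_{I_0}T_i,\qquad S_\pm=\sum_{I_\pm}k_iT_i,\qquad S=S_++S_-,\qquad D=S_+-S_-,$$
$$X_j=v_j(0)\cdot\mathbf e+\sum_{I_0}T_{ji}+\varepsilon\sum_{I_+\cup I_-}k_iT_{ji},\qquad Y_j=v_j(0)\cdot\mathbf e'+\sum_{I_+}k_iT_{ji}-\sum_{I_-}k_iT_{ji}.$$
Let $Z_{ji}=X_j$ on $I_0$ and $Z_{ji}=\varepsilon X_j\pm Y_j$ on $I_\pm$. Let $Q_0,Q_\pm$ be the corresponding values of $\operatorname{avg}\psi_{ji}(Z_{ji})$. For a reference gadget, take $I_0=I_-=\emptyset$ and set $Y_j=0$. Finally, put $E=\varepsilon^5(\beta+h)$.

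**Lemma 3.** *For every neuron $j$ and every point $i$ of the gadget,*
$$|v_j\cdot\mathbf e-X_j|\le E,\qquad|v_j\cdot p_i/k_i-Z_{ji}|\le E,\qquad|q_i/k_i-\operatorname{avg}\psi_{ji}(Z_{ji})|\le E.$$

*Proof.* By (3) and (G2),
$$\tfrac\lambda2(S_0+\varepsilon S)\le\operatorname{avg}(v_j-v_j(0))\cdot\mathbf e+Cn^{-4}\sum_iT_i.$$
Lemma 2, together with $T_i\le Ct$ for $t\le1$, gives $S_0+S\le Cn^{3/2}h/\varepsilon$.

Now expand $v_j=v_j(0)+\sum_k(1+O(n^{-2}))T_{jk}p_k$. The planar variables omit three kinds of terms.

- The term $v_j(0)\cdot\zeta_i$ has size at most $\varepsilon^{10}\beta$.
- The term $T_{ji}\|\zeta_i\|^2$ and the effects of $b_j\ne1$ are $O(n^{-2}(S_0+S+\beta/\varepsilon))=O(\varepsilon^9(\beta+h))$.
- All other omitted inner products are $O(n^{-4})$, and they contribute $O(h/n)$ in total.

Each $\psi_{ji}$ is 1-Lipschitz, so the claims follow. ∎

Now consider a test gadget. The definitions give
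$$\dot X_j\ge\lambda(\dot S_0+\varepsilon\dot S),\qquad|Y_j|\le\frac\beta\varepsilon+\frac{1-\lambda}2S+|D|,\qquad|Q_\pm|\le\varepsilon S_0+2S+\frac{2\beta}\varepsilon.\tag{4}$$
If $Q_+-Q_-\ge2E$, then among arms of equal length, every $r_i$ on $I_+$ is at most every $r_i$ on $I_-$. The symmetric statement also holds. With (G1), this yields the *balance rule*
$$\pm(Q_+-Q_-)\ge2E\quad\Longrightarrow\quad\pm\dot D\le\varepsilon^4\dot S.\tag{5}$$

**Lemma 4.** *For a test gadget, $S_0\le C(\log n+h)$ and $E\le C\varepsilon^5(\beta+S)$. Moreover,*
$$X_j=\frac\lambda{\chi_j}S_0+O(\varepsilon S+\beta/\varepsilon),\qquad Q_0=\kappa S_0+O(\varepsilon S+\beta/\varepsilon),$$
*and convex neurons satisfy $|X_j|\le|X_j(0)|+E+\lambda S_0+\varepsilon S$.*

*Proof.* Driver margins are at least $\lambda^2S_0-1-\varepsilon^5h$. So $\dot S_0\le Cn(1+t)e^{-cS_0}$, which gives the first bound.

By (4), short-arm margins are then at most $2S+C+C\varepsilon h$. So $\dot S\ge ce^{-CS}(1+t)^{-1/2}$. Integrating gives $S\ge ch$, and hence the bound on $E$.

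Fix $t$. The function $X_j$ is increasing. Once it exceeds $E(t)$, the slope on $I_0$ is $\lambda/\chi_j$ until time $t$. Before that moment, $\lambda S_0\le E(t)+\beta/\varepsilon$. These two facts give the remaining claims. ∎

Let $t_0=n^{-2}$. On $[0,t_0]$ we have $S_0+S=O(\varepsilon^{-2}/n)$, so all margins in the gadget are $o(1)$. By (G1) and the continuity of $r_\pm$,
$$D=o(S)\quad\text{and}\quad\varepsilon S_0=O(S/K)=o(S)\qquad\text{on }(0,t_0].\tag{6}$$
Also $S(t_0)\ge c\varepsilon/n$, so
$$\beta/\varepsilon+E\le C\varepsilon^5S\qquad\text{for }t\ge t_0.\tag{7}$$

## C Proof of Theorem 2

### C.1 While the neurons are split

Fix $\gamma\in(0,\frac{1-\lambda}4)$. Define the gap and a stopping time by
$$\mathcal G=\frac{1-\lambda}2S-\lambda\varepsilon S_0,\qquad\tau=\inf\{t>0:\mathcal G\le\gamma S\}.$$
By (6), $\tau>t_0$. Put $A=(1-\lambda)^2/8$.

**Lemma 5.** *On $[t_0,\tau]$ we have $D=o(S)$. Neurons in $J_\pm$ have $Y_j=\pm\frac{1-\lambda}2S+o(S)$, and concave neurons have $Y_j=o(S)$. Consequently,*
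$$Q_\pm=AS+\tfrac14\lambda(3+\lambda)\,\varepsilon S_0+o(S).\tag{8}$$

*Proof.* Choose $\xi\to0$ so slowly that $\xi^2$ dominates $\varepsilon$, the error in (G4), and $|D|/S$ in (6). Consider the maximal initial subinterval of $[0,\tau]$ on which

(i) $\pm Y_j-\varepsilon|X_j|>E$ for all $j\in J_\pm$, and (ii) $|D|\le2\xi S$.

We improve both inequalities on this interval. By continuity and (6), it is then all of $[0,\tau]$.

*Improving (i).* By (i) and Lemma 3, a neuron in $J_\pm$ has slope $1$ on $I_\pm$ and slope $\lambda$ on $I_\mp$. Hence
$$Y_j=Y_j(0)\pm\frac{1-\lambda}2S+\frac{1+\lambda}2D.\tag{9}$$
Lemma 4 and $\mathcal G\ge\gamma S$ now give
$$\pm Y_j-\varepsilon|X_j|\ge\varepsilon\beta+(\gamma-2\xi-\varepsilon^2)S-\varepsilon E\ge2E.$$

*Concave neurons.* Fix $t\ge t_0$ and put $b=\beta/\varepsilon+E(t)$. Whenever $Y_j<-b$ before time $t$, the pre-activations on $I_-$ are positive, so $\dot Y_j\ge\lambda\dot D$. Let $t'\le t$ be the last time at which $Y_j\ge-b$. Then
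$$Y_j(t)\ge-b+\lambda\big(D(t)-D(t')\big)\ge-b-\big(2\xi S(t)-D(t)\big).\tag{10}$$
With the symmetric bound, this gives $|Y_j|\le b+4\xi S$.

*Improving (ii).* Suppose $t\ge t_0$ and $D>\frac74\xi S$. We bound three contributions to $Q_+-Q_-$.

- A neuron in $J_\pm$ has $\psi_{ji}(\varepsilon X_j+Y_j)-\psi_{ji}(\varepsilon X_j-Y_j)=(1+\lambda)Y_j\pm(1-\lambda)\varepsilon X_j$. By (9), (G4), Lemma 4 and $\lambda\varepsilon S_0\le S$, these neurons contribute $\frac14(1+\lambda)^2D+O(\xi^2S)$ in total.
- The other convex neurons form an $O(\xi^2)$ fraction, so they contribute $O(\xi^2S)$.
- For a concave neuron the same difference is at least $2\min(Y_j,0)$. By (10), concave neurons contribute at least $-b-\xi S/4$ in total.

Using (7), we get $Q_+-Q_-\ge\frac3{16}\xi S-C\xi^2S\ge2E$. So $\dot D\le\varepsilon^4\dot S$ by (5). The comparison principle gives $D\le\frac74\xi S$, and the same holds for $-D$.

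The claims on $D$ and $Y_j$ follow. Substituting them and Lemma 4 into the definition of $Q_\pm$ gives (8). ∎

### C.2 The race

Rescale time as $s=\varepsilon nt$, and let $W$ be the part of $S$ that comes from the long arms. Define
$$P=\lambda\varepsilon S_0-\frac{1-\lambda}2(S-W),\qquad u=\kappa\Delta S_0,\qquad G(u)=\int_0^u\Big(1-\frac\nu{g_y}\Big),$$
$$\Lambda=\frac{\lambda\varepsilon}{\kappa\Delta},\qquad W_*=\frac{2\Lambda\theta}{1-\lambda}.$$
Then $\mathcal G=\frac{1-\lambda}2W-P$, and $\max G=\Gamma_y(\nu)$ because $g_y$ is nonincreasing.

Our choice of $K$ gives $KAW_*=L/\Delta$. Also, $dW/ds$ is within constant factors of $L$ times the mean of $r_i$ over the long arms. So for fixed $z>0$, the tail condition yields
$$\min Q_\pm-E\ge zAW_*\ \Rightarrow\ \frac{dW}{ds}\le\varepsilon^{z-o(1)},\qquad\max Q_\pm+E\le zAW_*\ \Rightarrow\ \frac{dW}{ds}\ge\varepsilon^{z+o(1)}.\tag{11}$$

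**Lemma 6.** *Fix a constant $s_{\max}$.*

*(i) The time $\tau$ comes after $s=1/L$. For $1/L\le s\le s_{\max}$ and $t\le\tau$, we have $W=(1+o(1))W_*$.*

*(ii) As long as $s\le s_{\max}$ and $W\le2W_*$, the short arms contribute $o(\varepsilon)$ to $D$, and*
$$\frac{du}{ds}=\kappa\Delta\,r_{-y}(u/\Delta)+o(1),\qquad P=\Lambda G(u)+o(\varepsilon).$$

*Proof.* Since the slopes $r_\pm$ are bounded, $\varepsilon S_0+(S-W)\le C\varepsilon s$.

(i) Fix a small $\eta>0$ and consider $t\le\tau$. Suppose $s\le1/L$ and $W\le(1-\eta)W_*$. Then (8), or (4) when $t\le t_0$, gives $Q_\pm+E\le(1-\eta/2)AW_*$. By (11),
$$W\ge\min\{(1-\eta)W_*,\ \varepsilon^{1-\eta/3}s\}\qquad\text{for }s\le1/L.$$
Hence $\varepsilon S_0=o(S)$ in this range, so $\tau$ comes later, and $W\ge(1-\eta)W_*$ at $s=1/L$.

If $W\ge(1+\eta)W_*$, then (8) and (11) give $dW/ds\le\varepsilon^{1+\eta/3}$. So $W\le(1+\eta)W_*+o(\varepsilon)$ up to $s_{\max}$. Since $\eta$ is arbitrary, (i) follows.

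(ii) Here $S=O(\varepsilon)$ and $u$ is bounded. By (4) and Lemma 4, short-arm margins are $o(1)$ and driver margins are $u/\Delta+o(1)$. By (G1),
$$\frac{dS_0}{ds}=r_{-y}(u/\Delta)+o(1),$$
and each short arm adds to $S$ at rate $\frac{\lambda\nu\varepsilon}{1-\lambda}(r_y(0)+o(1))$ in $s$. Thus $dP/du=\Lambda(1-\nu/g_y(u)+o(1))$, and all claims follow. ∎

Since $r_{-y}$ is positive and continuous, the limiting equation for $u$ reaches any prescribed level at a finite value of $s$.

### C.3 Late-time growth

**Lemma 7.** *Let $U=\kappa\varepsilon^2S$. Suppose $U(t')\le1$ for some $t'\le1$, and that from time $t'$ on, every arm point has $q_i/k_i=(1+o(1))U+o(1+h)$. Then $U=(1+o(1))h/\Delta$ on $\mathbb T_n$.*

*Proof.* We always have $r_y(q_i)\le Cr_y(q_i/k_i)$, and some arm point has $k_i=1$. So $\dot U$ lies between $n^{-1}\min_ir_y(q_i/k_i)$ and $n^2\max_ir_y(q_i/k_i)$, where $i$ ranges over the arms.

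Fix $\eta>0$ and $t\in\mathbb T_n$. On $[t',t]$, the tail condition gives
$$|\log\dot U+\Delta U|\le F:=\eta\big(U(t)+h(t)\big)+3\log n .$$
Integrating the derivative of $e^{\Delta U}$ yields $|\Delta U(t)-h(t)|\le F+C$. The claim follows because $h\ge\log^2n$ and $\eta$ is arbitrary. ∎

### C.4 Proof of (a): the neurons stay split

Suppose $t\ge t_0$, $u\ge1$ and $\lambda\varepsilon S_0\ge\frac{1-\lambda}8S$. Then driver margins are at least $u/(2\Delta)$, and short-arm margins are at most $C\varepsilon u$. By (2) and (G1), $\lambda\varepsilon\dot S_0\le Ce^{-cu}\dot S$. So there is a constant $u_1$, independent of $\gamma$, such that
$$u\ge u_1\ \text{ and }\ \lambda\varepsilon S_0\ge\tfrac{1-\lambda}8S\quad\Longrightarrow\quad\lambda\varepsilon\dot S_0<\tfrac{1-\lambda}4\dot S.\tag{12}$$

Choose $s_{\max}$ so that the limiting equation for $u$ reaches $u_1+1$ by then. For $1/L\le s\le s_{\max}$ and $t\le\tau$, Lemma 6 gives
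$$\mathcal G\ge\Lambda\big(\theta-\Gamma_y(\nu)\big)-o(\varepsilon),\qquad S\le C\varepsilon,$$
with $C$ independent of $\gamma$. For a small enough $\gamma$, therefore, $u$ exceeds $u_1$ before time $\tau$.

If $\tau$ were finite, (12) would apply just before it. Then $\mathcal G-\gamma S$ would be increasing as it reached zero from above, which is impossible.

So Lemma 5 holds at all times $t\ge t_0$, and all arm margins are at least $AS/2$. This gives $\dot S\le n^2e^{-cS}$, and hence $S\le C(\log n+h)$. By Lemmas 3 and 4, $v_j\cdot\mathbf e=O(h)$ on $\mathbb T_n$. Thus $z_j=O(\varepsilon)$. ∎

### C.5 Proof of (b): the neurons are trapped

Let $u_*$ be the first point at which $g_y=\nu$. Then $G$ increases strictly on $[0,u_*]$ to $\Gamma_y(\nu)>\theta$. Let $u_0\in(0,u_*)$ solve $G(u_0)=\theta$, and fix a small $\eta>0$. Let $t_1,t_2,t_3$ be the times at which $u$ equals $u_0-\eta$, $u_0+\eta$ and $u_*$. Choose $s_{\max}$ so that the limiting equation reaches $u_*+1$ by then.

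**Step 1: the long arms switch off.** Between $s=1/L$ and $\min(t_1,\tau)$, Lemma 6 gives $\mathcal G\ge\Lambda(\theta-G(u_0-\eta))-o(\varepsilon)$. So $\tau>t_1$ for small $\gamma$. Since $S_0(t_1)\ge c$, (8) gives
$$Q_\pm(t_1)\ge(1+3\eta')AW_*$$
for a constant $\eta'>0$.

Now consider the times after $t_1$ at which $u\le u_*$, $s\le s_{\max}$ and $W-W(t_1)\le\varepsilon/L$. By Lemma 6(ii), the change in $Y_j$ since $t_1$ has size at most $\frac{1-\lambda}2$ times the change in $S-W$, plus $o(\varepsilon)$. So each $\varepsilon X_j\pm Y_j$ has changed by at least
$$P-P(t_1)-o(\varepsilon)\ge-o(\varepsilon).$$
Hence $Q_\pm-E\ge(1+2\eta')AW_*$, and (11) gives $dW/ds\le\varepsilon^{1+\eta'}$.

The restriction on $W$ is therefore never reached, and $t_3$ occurs before $s_{\max}$. On $[t_1,t_3]$ we have $W=W_*+o(\varepsilon)$ and $D=o(\varepsilon)$.

**Step 2: every neuron enters the wedge.** By (4), on $[t_1,t_3]$,
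$$\varepsilon X_j-|Y_j|\ge-\mathcal G-o(\varepsilon)=\Lambda\big(G(u)-\theta\big)-o(\varepsilon).$$
This exceeds $E$ on $[t_2,t_3]$. At $t_3$ it is at least $c_1\varepsilon$, where $c_1>0$ does not depend on $\eta$.

Put $\bar Y=\operatorname{avg}\chi_jY_j$. Lemma 5 gives $\bar Y(t_1)=o(\varepsilon)$. On $[t_1,t_2]$, both $S$ and $\bar Y$ change by $O(\eta\varepsilon)+o(\varepsilon)$. On $[t_2,t_3]$, all arm pre-activations are positive, so $\dot{\bar Y}=\kappa\dot D$ and $\bar Y$ changes by $o(\varepsilon)$. Choosing $\eta$ small ensures
$$|\bar Y(t_3)|\le\kappa c_1\varepsilon/2.$$

**Step 3: no neuron leaves.** Let $D'=D-D(t_3)$. After $t_3$, as long as $\varepsilon X_j-|Y_j|>E$ for all $j$, we have
$$Y_j=Y_j(t_3)+\chi_jD',\qquad Q_+-Q_-=2\bar Y(t_3)+2\kappa D'.$$
By (7), the balance rule (5) applies whenever $|D'|>c_1\varepsilon/2+\varepsilon^4S$. The comparison principle then gives $|D'|\le c_1\varepsilon/2+\varepsilon^4S$. Since $S(t_3)=O(\varepsilon)$,
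$$\varepsilon X_j-|Y_j|\ge\frac{c_1\varepsilon}2+\lambda\varepsilon^2\big(S-S(t_3)\big)-\varepsilon^4S\ge\frac\lambda2\varepsilon^2S\ge2E .$$
By continuity, the neurons stay in the wedge at all later times.

**Step 4: the readout.** After $t_3$, neuron $j$ has slope $\chi_j$ on all arms. Lemma 4 gives $\varepsilon S_0=o(1+h)$, so
$$\varepsilon X_j=\chi_j\varepsilon^2S+o(1+h),\qquad Q_\pm=\big(1+O(\varepsilon^2)\big)\kappa\varepsilon^2S+o(1+h).$$
Lemma 7 applies with $t'=t_3$. It gives $\varepsilon X_j=(1+o(1))\chi_jh/(\kappa\Delta)$ on $\mathbb T_n$, so $z_j=1+o(1)$. ∎

### C.6 Proof of (c) and (d)

**Part (c).** The lower bound follows from $X_j\ge-\beta/\varepsilon$ and Lemma 3.

For the upper bound, fix $t\in\mathbb T_n$, evaluate $h$ and $E$ at $t$, and put $R=2h/(\lambda\varepsilon\Delta)$. On $[0,t]$, Lemma 3 and (2) give
$$\frac d{dt}\,\tfrac12\operatorname{avg}\big[(X_j-R)^2+Y_j^2\big]\le\sum_ir_i(q_i-q_i')\le\sum_i\ell_{y_i}(q_i').$$
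The sums run over the gadget, with $q_i'=\lambda R-3E$ on the driver and $q'_i=k_i(\lambda\varepsilon R-3E)$ on the arms.

Each $q_i'$ is at least $3h/(2\Delta_{y_i})$. So the last sum is at most $ne^{-6h/5}$, and its integral over $[0,t]$ is at most $1$. Thus $\operatorname{avg}X_j\le2R+3$.

Every increment $X_j-X_j(0)$ lies between $\lambda(S_0+\varepsilon S)$ and $S_0+\varepsilon S$. Hence $X_j\le5h/(\lambda^2\varepsilon\Delta)$ for all $j$, and $z_j\le6/\lambda^3$.

**Part (d).** Fix $t$. In a reference gadget, neuron $j$ has slope $\chi_j$ from the moment $\varepsilon X_j$ exceeds $E(t)$ until time $t$. Before that moment, $\lambda\varepsilon^2S\le E(t)+\beta$. Therefore
$$\varepsilon X_j=\chi_j\varepsilon^2S+O(E+\beta),$$
and all margins in the gadget equal $\kappa\varepsilon^2S+O(E+\beta)$. Lemma 7 with $t'=0$ gives $z_j=1+o(1)$. ∎
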